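# A golden ratio algorithm for pseudomonotone equilibrium problems with semistrictly quasiconvex bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, Liu and Yang proved weak convergence of a golden ratio algorithm for solvable pseudomonotone equilibrium problems in Hilbert spaces. Their bifunction is convex in the second variable, of Lipschitz type, and weakly upper semicontinuous in the first variable. We add one averaged sequence to the method, keeping one strongly convex program per iteration and no linesearch. The new algorithm converges weakly under their hypotheses. Given one normal vector to a sublevel set per iteration, it also converges when convexity and the Lipschitz-type condition are replaced by semistrict quasiconvexity near the feasible set, under a suitable continuity assumption. Paramonotonicity is not needed. For such bifunctions that are Lipschitz on bounded sets we prove a dimension-free rate, and we show that no deterministic method has one under mere quasiconvexity. Under strong pseudomonotonicity the convergence is R-linear in the convex Lipschitz-type case, and in the Lipschitz quasiconvex case when the normal vectors are Lipschitz near the solution.

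**Keywords:** equilibrium problem; golden ratio algorithm; pseudomonotone bifunction; quasiconvexity; convergence rate

**MSC 2020:** 47J25, 65K15, 90C26, 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, let $\Omega\supset C$ be open and convex, and let $f\colon C\times\Omega\to\mathbb R$ satisfy $f(x,x)=0$ for $x\in C$. We study the equilibrium problem of finding $x^*\in C$ with

$$f(x^*,y)\ge0\quad\forall y\in C.\tag{1.1}$$

Its solution set is $\mathrm{EP}(f)$. The set of dual (Minty) solutions is $\mathrm{MP}(f)=\{u\in C: f(y,u)\le0\ \forall y\in C\}$. Fan's existence theorem [4] requires only quasiconvexity of $f(x,\cdot)$, whereas most algorithms require convexity.

Malitsky's golden ratio algorithm [11] was carried over to (1.1) by Vinh [15] and by Yang and Liu [16]. It has the form

$$x_n=(1-\delta_n)y_n+\delta_nx_{n-1},\qquad y_{n+1}=\operatorname*{arg\,min}_{y\in C}\Big\{\lambda_nf(y_n,y)+\frac12\|y-x_n\|^2\Big\}.\tag{1.2}$$

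Yin, Liu and Yang [19] equipped (1.2) with a non-monotone stepsize. They proved weak convergence for solvable pseudomonotone problems [19, Theorem 3.1] and R-linear convergence for strongly pseudomonotone ones [19, Theorem 3.3]. Both theorems need convexity of $f(x,\cdot)$ and a Lipschitz-type condition, and the first also needs weak upper semicontinuity of $f(\cdot,y)$. Later work on variational inequalities enlarged the range of the weights and stepsizes [1], [13], for locally Lipschitz operators. Without convexity, (1.2) can stop at a point that is not a solution (Example 5.1).

The closest results for nonconvex bifunctions are the following.

- The normal-subgradient method of Yen and Muu [17] works in finite dimension and assumes paramonotonicity in addition to pseudomonotonicity.
- Their extragradient method [18] needs no monotonicity. For semistrictly quasiconvex bifunctions it converges to a relaxed "$\rho$-quasi-solution", and it converges to a solution for strongly quasiconvex ones.
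- The proximal methods of Iusem and Lara [7] and of Després and Pischke [3] assume strong quasiconvexity.
- Konnov's combined relaxation methods [10] treat the related multivalued variational inequalities in finite dimension, by means of an inner loop.

We modify (1.2) so that it covers both the class of [19] and semistrictly quasiconvex bifunctions. In the second case an iteration costs one normal vector and one projection onto $C$.

Theorem 3.1 gives weak convergence to an exact solution for solvable pseudomonotone problems of either kind. In the quasiconvex case it needs no Lipschitz-type condition, paramonotonicity or strong quasiconvexity. It assumes either a weak closedness property, or pseudomonotonicity on $\Omega$ together with uniform continuity on bounded sets. Theorem 3.2 gives a dimension-free rate when $f$ is also Lipschitz on bounded sets near $C$. Theorem 3.3 recovers the R-linear rate of [19] and extends it to such quasiconvex problems when their normal vectors are Lipschitz near the solution.

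The modification is a slowly moving anchor that attracts the iterates and is attracted by them. This coupling is known for continuous-time saddle and game dynamics [20], [5]. Normals to sublevel sets are a classical tool of quasiconvex minimization [6], [9], and reducing the stepsize only after a failed test goes back to Kesten [8]. The key step here is Lemma 3.3, which turns the dissipation produced by the anchor into approximate optimality along the whole sequence, even when the stepsizes vanish.

Section 2 contains preliminaries, and Section 3 the algorithm and its analysis. Section 4 gives an application to non-transitive preferences. Section 5 examines the hypotheses through examples.

## 2. Preliminaries

**Definition 2.1.** On a set $X$, a bifunction $f$ is

1. *monotone* if $f(x,y)+f(y,x)\le0$;
2. *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;
3. *strongly pseudomonotone* if, for some $\gamma>0$, $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$;
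4. *of Lipschitz type* if, for some $c>0$, $f(x,z)-f(x,y)-f(y,z)\le c(\|x-y\|^2+\|y-z\|^2)$.

Here $x,y,z$ range over $X$. Pseudomonotonicity on $C$ gives $\mathrm{EP}(f)\subset\mathrm{MP}(f)$.

**Definition 2.2.** A function $g\colon\Omega\to\mathbb R$ is *quasiconvex* if $g((1-t)x+ty)\le\max\{g(x),g(y)\}$ for all $x,y\in\Omega$ and $t\in(0,1)$. It is *semistrictly quasiconvex* if, moreover, the inequality is strict whenever $g(x)\ne g(y)$.

For $x\in C$ put $S(x)=\{z\in\Omega: f(x,z)<0\}$. A *normal at $x$* is a unit vector $d$ with

$$\langle d,z-x\rangle<0\quad\forall z\in S(x).\tag{2.1}$$

Since $x\notin S(x)$, the separation theorem provides a normal whenever $S(x)$ is nonempty, open and convex. If $f(x,\cdot)$ has a nonzero gradient at $x$, this normal is the normalized gradient.

**Lemma 2.1.** *Let $f(x,\cdot)$ be upper semicontinuous and semistrictly quasiconvex on $\Omega$. Then $S(x)$ is open and convex. If $z\in S(x)$ and $f(x,u)\le0$, then $(1-t)u+tz\in S(x)$ for $t\in(0,1]$, so $u\in\overline{S(x)}$.*

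*Proof.* The first assertion is immediate. The second follows from quasiconvexity if $f(x,u)<0$, and from semistrictness if $f(x,u)=0$. □

The next three facts are standard; see [2].

**Lemma 2.2.** *Let $h\colon C\to\mathbb R$ be convex and lower semicontinuous, $x,s\in\mathcal H$ and $\omega\ge0$. Then $h(y)+\frac12\|y-x\|^2+\frac\omega2\|y-s\|^2$ has a unique minimizer $w$ on $C$, and*

$$h(z)-h(w)\ge\langle x-w,z-w\rangle+\omega\langle s-w,z-w\rangle\quad\forall z\in C.$$

**Lemma 2.3.** *If nonnegative sequences satisfy $a_{n+1}+b_n\le a_n+\varepsilon_n$ for $n\ge1$ and $\sum\varepsilon_n<\infty$, then $\{a_n\}$ converges and $\sum b_n\le a_1+\sum\varepsilon_n$.*

**Lemma 2.4** (Opial). *Let $X\subset\mathcal H$ be nonempty. If $\|y_n-u\|$ converges for each $u\in X$ and all weak cluster points of $\{y_n\}$ lie in $X$, then $\{y_n\}$ converges weakly to a point of $X$.*

Expanding squares shows that, for $x'=x+t(y-x)$ and any $z$,

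$$2t\langle x-y,z-y\rangle=\|x'-z\|^2-\|x-z\|^2+t(2-t)\|y-x\|^2.\tag{2.2}$$

## 3. Main part

The convex setting is described by two conditions.

**(C1)** $f$ is of Lipschitz type on $C$, and $f(x,\cdot)$ is convex and lower semicontinuous on $C$ for each $x\in C$.

**(C2)** $\limsup f(v_k,z)\le f(v,z)$ whenever $v_k\rightharpoonup v$ in $C$ and $z\in C$.

These follow from (A2)–(A4) of [19]. In the nonconvex setting we use the following.

**(Q1)** For each $x\in C$, the set $S(x)$ is open and convex. If it is nonempty, its closure contains every $u\in C$ with $f(x,u)\le0$.

**(Q2)** If $v_k\rightharpoonup v$ in $C$, $z_k\to z\in C$ and $f(v_k,z_k)\ge0$, then $f(v,z)\ge0$.

**(U)** $f$ is defined on $\Omega\times\Omega$, uniformly continuous on its bounded subsets and pseudomonotone on $\Omega$, and $f(x,\cdot)$ is semistrictly quasiconvex for each $x\in C$.

By Lemma 2.1, (Q1) holds whenever the functions $f(x,\cdot)$ are upper semicontinuous and semistrictly quasiconvex, in particular under (U). In finite dimension, (Q2) holds for every upper semicontinuous $f$.

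**Algorithm 3.1.**

*Step 0.* Choose $x_0=y_0=s_0\in C$, $\lambda_0=\lambda_1>0$, $\kappa>0$, $a\in(\frac12,1)$, $\delta\in(0,1)$ and a summable sequence $p_n\ge0$ such that

$$1+p_n\le\delta(1+\delta),\qquad \kappa\bar\lambda\le\frac15,\quad\text{where }\bar\lambda=\lambda_0\prod_{n\ge1}(1+p_n).$$

Set $n=0$ and $k=1$.

*Step 1.* In the setting (C1), put $h_n=f(y_n,\cdot)$. In the setting (Q1), stop if $S(y_n)=\emptyset$, since $y_n$ is then a solution. Otherwise take a normal $d_n$ at $y_n$ and put $h_n=\langle d_n,\cdot-y_n\rangle$.

*Step 2.* With $\omega_n=\kappa\lambda_n$, compute

$$y_{n+1}=\operatorname*{arg\,min}_{y\in C}\Big\{\lambda_nh_n(y)+\frac12\|y-x_n\|^2+\frac{\omega_n}2\|y-s_n\|^2\Big\},$$

$$x_{n+1}=(1-\delta)y_{n+1}+\delta x_n,\qquad s_{n+1}=\omega_ny_{n+1}+(1-\omega_n)s_n.$$

*Step 3.* If $n\ge1$, compute $\Delta_n=h_{n-1}(y_{n+1})-h_{n-1}(y_n)-h_n(y_{n+1})$ and test

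$$20\lambda_n\Delta_n\le\|y_n-y_{n-1}\|^2+\|y_{n+1}-y_n\|^2.\tag{3.1}$$

If the test holds, put $\lambda_{n+1}=(1+p_n)\lambda_n$. If it fails, put $\lambda_{n+1}=(\frac k{k+1})^a\lambda_n$ and increase $k$ by one.

Increase $n$ by one and go to Step 1.

**Remark 3.1.** Step 0 forces $\delta\ge(\sqrt5-1)/2>\frac12$, the golden ratio value being allowed when $p_n\equiv0$. Under (C1), completing the square shows that Step 2 is a program of the same form as in (1.2). Under (Q1) it is the projection

$$y_{n+1}=P_C\Big(\frac{x_n+\omega_ns_n-\lambda_nd_n}{1+\omega_n}\Big).\tag{3.2}$$

No parameter depends on $f$. The numerical constants have not been optimized.

From now on, (C1) or (Q1) holds and the algorithm does not stop. All iterates lie in $C$. Condition (Q1) and (2.1) show that, in either setting,

$$h_n(u)\le0\quad\forall u\in\mathrm{MP}(f).\tag{3.3}$$

We write

$$r_n=\|y_{n+1}-x_n\|,\qquad q_n=\|y_{n+1}-s_n\|,\qquad e_n=\|y_{n+1}-y_n\|,$$

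and, for $n\ge1$,

$$\theta_n=\frac{\lambda_n}{\lambda_{n-1}},\qquad\varepsilon_n=\max\Big\{0,\ 2\lambda_n\Delta_n-\frac{e_{n-1}^2+e_n^2}{10}\Big\}.$$

Thus $\varepsilon_n>0$ exactly when (3.1) fails. Note also that $\|y_n-x_n\|=\delta r_{n-1}$.

**Lemma 3.1.** *For $n\ge1$ we have $\lambda_0n^{-a}\le\lambda_n\le\bar\lambda$ and $\frac12\le\theta_n\le\delta(1+\delta)<2$. Under (C1), the test fails finitely often and $\inf\lambda_n>0$. Under (Q1),*

$$\sum_n\varepsilon_n\le40\bar\lambda^2\sum_{k\ge1}k^{-2a}.$$

*In both cases $\sum\varepsilon_n<\infty$ and $\sum\omega_n=\infty$.*

*Proof.* The bounds on $\theta_n$ follow from Step 3. If the counter equals $k$ at the start of iteration $n\ge1$, then $k\le n$, and the earlier reduction factors have product $k^{-a}$. Hence

$$\lambda_0k^{-a}\le\lambda_n\le\bar\lambda k^{-a}.\tag{3.4}$$

Under (C1), $\Delta_n\le c(e_{n-1}^2+e_n^2)$. A failure therefore requires $20c\lambda_n>1$, and so $k^a<20c\bar\lambda$. Thus $k$ stays bounded.

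Under (Q1), $\Delta_n=\langle d_{n-1}-d_n,y_{n+1}-y_n\rangle\le2e_n$. At a failure,

$$\varepsilon_n\le4\lambda_ne_n-\frac{e_n^2}{10}\le40\lambda_n^2.$$

At most one failure occurs for each value of $k$, so (3.4) finishes the proof. □

### 3.1. Weak convergence

For $z\in C$ and $n\ge1$ define

$$E_n(z)=\frac{\|x_n-z\|^2}{1-\delta}+\|s_n-z\|^2,\qquad\Phi_n(z)=E_n(z)+\frac45\omega_{n-1}q_{n-1}^2+\frac1{10}e_{n-1}^2,$$

$$b_n=\omega_nq_n^2+\frac1{20}e_n^2+\frac14r_{n-1}^2.$$

**Lemma 3.2.** *For all $z\in C$ and $n\ge1$,*

$$\Phi_{n+1}(z)+b_n\le\Phi_n(z)+2\lambda_nh_n(z)+\varepsilon_n.\tag{3.5}$$

*Proof.* We adapt the two-step argument of [11]. Lemma 2.2 gives

$$\lambda_n(h_n(z)-h_n(y_{n+1}))\ge\langle x_n-y_{n+1},z-y_{n+1}\rangle+\omega_n\langle s_n-y_{n+1},z-y_{n+1}\rangle.\tag{3.6}$$

Apply (2.2) to the two inner products, with $t=1-\delta$ and $t=\omega_n\le\frac15$ respectively. This yields

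$$E_{n+1}(z)+(1+\delta)r_n^2+\frac95\omega_nq_n^2\le E_n(z)+2\lambda_nh_n(z)-2\lambda_nh_n(y_{n+1}).\tag{3.7}$$

Next use (3.6) at index $n-1$ with $z=y_{n+1}$, and multiply by $2\theta_n$. By the definition of $\Delta_n$,

$$-2\lambda_nh_n(y_{n+1})\le2\lambda_n\Delta_n+2\theta_n\langle y_n-x_{n-1},y_{n+1}-y_n\rangle+2\theta_n\omega_{n-1}q_{n-1}e_n.$$

Since $y_n-x_n=\delta(y_n-x_{n-1})$, we have

$$2\langle y_n-x_{n-1},y_{n+1}-y_n\rangle=\frac1\delta\big(r_n^2-\delta^2r_{n-1}^2-e_n^2\big).$$

Also $2\omega_{n-1}q_{n-1}e_n\le2\omega_{n-1}^2q_{n-1}^2+\frac12e_n^2$. By Lemma 3.1,

$$\frac{\theta_n}\delta\le1+\delta,\qquad\theta_n\delta\ge\frac14,\qquad\theta_n\Big(\frac1\delta-\frac12\Big)\ge\frac14,\qquad2\theta_n\omega_{n-1}\le\frac45.$$

Consequently

$$-2\lambda_nh_n(y_{n+1})\le2\lambda_n\Delta_n+(1+\delta)r_n^2-\frac14r_{n-1}^2-\frac14e_n^2+\frac45\omega_{n-1}q_{n-1}^2.$$

Insert this into (3.7) and use $2\lambda_n\Delta_n\le\frac1{10}(e_{n-1}^2+e_n^2)+\varepsilon_n$ to obtain (3.5). □

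Now fix $u\in\mathrm{MP}(f)$. By (3.3), (3.5) and Lemma 2.3, $\Phi_n(u)$ converges and

$$\sum_{n\ge1}(b_n+\varepsilon_n)\le B:=\Phi_1(u)+2\sum_{n\ge1}\varepsilon_n.\tag{3.8}$$

Moreover $\Phi_n(u)\le B$ and $r_{n-1}^2\le4B$. Hence all of $x_n,y_n,s_n$ lie within some distance $D>0$ of $u$.

Under (Q1), formula (3.2) gives $r_0=q_0=e_0\le\lambda_0$. By Lemma 3.1, $B$ and $D$ are then bounded in terms of $\|x_0-u\|$ and the parameters of Step 0 alone. We call such constants *uniform*.

Let $n^+$ be the least $m>n$ with $\sum_{j=n}^{m-1}\omega_j\ge1$. It exists by Lemma 3.1, it is nondecreasing in $n$, and the sum is at most $\frac65$. Put $n^{++}=(n^+)^+$ and

$$\sigma_n=\sum_{j=n-1}^{n^{++}}(b_j+\varepsilon_j),\qquad n\ge2.$$

By (3.8), $\sigma_n\le B$ and $\sigma_n\to0$.

**Lemma 3.3.** *Let $\mathrm{MP}(f)\ne\emptyset$. There is a constant $K$, uniform under (Q1), such that for every $n\ge2$*

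$$\|x_n-y_n\|+\|s_n-y_n\|\le K\sigma_n^{1/3},\tag{3.9}$$

*and for every $z\in C$ there is an index $j\ge n$ with*

$$\|y_j-y_n\|\le K\sigma_n^{1/3},\qquad h_j(z)\ge-K(1+\|z-y_n\|)\sigma_n^{1/3}.\tag{3.10}$$

*Proof.* The constants $K_i$ below do not depend on $n$ or $z$, and are uniform under (Q1). Since $\sigma_n\le B$, both $\sigma_n^{1/2}$ and $\sigma_n$ are at most constant multiples of $\sigma_n^{1/3}$.

We first show that

$$q_j\le K_1\sigma_n^{1/3}\qquad(n\le j\le n^+).\tag{3.11}$$

Under (C1) this follows from $\omega_jq_j^2\le\sigma_n$ and $\inf\omega_j>0$.

Assume (Q1). Taking $z=x_i$ in (3.6) at index $i$ gives $\lambda_ir_i\ge r_i^2-\omega_iq_ir_i$. As $q_i\le2D$, we get $r_i\le(\kappa^{-1}+2D)\omega_i$. Since $\omega_{i+1}\le2\omega_i$,

$$|q_{i+1}-q_i|\le e_{i+1}+\omega_iq_i\le r_{i+1}+r_i+2D\omega_i\le M\omega_i,\qquad M:=3\kappa^{-1}+8D.$$

Fix $j\in[n,n^+]$ with $q_j>0$, and let $m\ge j$ be the least index with $\sum_{i=j}^m\omega_i\ge q_j/(2M)$. Because $q_j\le M$, we have $m<j^+\le n^{++}$. By minimality of $m$, $q_i\ge q_j/2$ for $j\le i\le m$. Therefore

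$$\sigma_n\ge\sum_{i=j}^m\omega_iq_i^2\ge\frac{q_j^3}{8M},$$

which proves (3.11).

For $n\le j\le n^+$ we have $r_{j-1},r_j\le2\sigma_n^{1/2}$ and

$$\|s_j-s_n\|\le\sum_{i=n}^{j-1}\omega_iq_i\le\frac65K_1\sigma_n^{1/3},\qquad\|x_j-s_j\|\le r_j+q_j,\qquad\|y_j-x_j\|\le r_{j-1}.$$

So the set $\{x_j,y_j,s_j:n\le j\le n^+\}$ has diameter at most $K_2\sigma_n^{1/3}$. This gives (3.9), and the first part of (3.10) for every $j\in[n,n^+]$.

Finally, sum (3.5) over $j=n,\dots,n^+-1$. Since $\Phi_n(z)\le E_n(z)+2b_{n-1}$,

$$2\sum_{j=n}^{n^+-1}\lambda_jh_j(z)\ge E_{n^+}(z)-E_n(z)-3\sigma_n\ge-K_3(1+\|z-y_n\|)\sigma_n^{1/3}.$$

The last step uses the diameter bound and $\|v'-z\|^2-\|v-z\|^2\ge-2\|v'-v\|\,\|v-z\|$. The weights $\lambda_j$ on the left have sum at least $1/\kappa$. Hence one of these indices satisfies the second part of (3.10). □

**Theorem 3.1.** *Assume one of the following:*

*(a) (C1) and (C2); (b) (Q1) and (Q2); (c) (U).*

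*If $\mathrm{MP}(f)\ne\emptyset$, then the sequences generated by Algorithm 3.1 are bounded and all their weak cluster points solve (1.1). If $f$ is pseudomonotone on $C$ and $\mathrm{EP}(f)\neq\emptyset$, then $\{x_n\}$, $\{y_n\}$ and $\{s_n\}$ converge weakly to the same solution.*

*Proof.* Boundedness was shown after (3.8). By (3.9), it suffices to consider $\{y_n\}$. Let $y_{n_l}\rightharpoonup x^*$, so that $x^*\in C$, and fix $z\in C$. By (3.10) there are indices $j_l$ with

$$y_{j_l}\rightharpoonup x^*,\qquad\eta_l:=\max\{0,-h_{j_l}(z)\}\to0.$$

In case (a), this gives $f(y_{j_l},z)\ge-\eta_l$, and (C2) yields $f(x^*,z)\ge0$.

In cases (b) and (c), put $z_l=z+\eta_ld_{j_l}$. Then $z_l\to z$, so $z_l\in\Omega$ for large $l$. Also $\langle d_{j_l},z_l-y_{j_l}\rangle\ge0$, so (2.1) shows that

$$f(y_{j_l},z_l)\ge0.\tag{3.12}$$

In case (b), (Q2) now yields $f(x^*,z)\ge0$.

In case (c), (3.12) and pseudomonotonicity on $\Omega$ give $f(z_l,y_{j_l})\le0$. By uniform continuity, $\limsup_l f(z,y_{j_l})\le0$. The sublevel sets of $f(z,\cdot)$ in $C$ are closed and convex, hence weakly closed, so $f(z,x^*)\le0$. As $z$ was arbitrary, $x^*\in\mathrm{MP}(f)$.

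To finish case (c), take $y\in C$ and $v_t=(1-t)x^*+ty$ with $t\in(0,1)$. If $f(v_t,y)<0$, then Lemma 2.1 and $f(v_t,x^*)\le0$ would give $f(v_t,v_t)<0$, which is false. Thus $f(v_t,y)\ge0$, and letting $t\to0$ gives $f(x^*,y)\ge0$.

In all cases $x^*\in\mathrm{EP}(f)$, which proves the first assertion.

For each $u\in\mathrm{MP}(f)$, relations (3.8) and (3.9) give

$$\Phi_n(u)-\frac{2-\delta}{1-\delta}\|y_n-u\|^2\to0.\tag{3.13}$$

Hence $\|y_n-u\|$ converges. Under the hypotheses of the second assertion, $\emptyset\ne\mathrm{EP}(f)\subset\mathrm{MP}(f)$, and Lemma 2.4 applies with $X=\mathrm{EP}(f)$. □

**Remark 3.2.** Case (a) covers every problem treated by [19, Theorem 3.1]. Case (b) dispenses with convexity and the Lipschitz-type condition. Case (c) dispenses with weak continuity as well. Unlike (a), cases (b) and (c) use values of $f$ on the neighbourhood $\Omega$ of $C$.

### 3.2. Convergence rates

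For rates in the nonconvex setting we assume the following.

**(Q3)** For some $\varrho>0$, the set $C_\varrho=\{z:\operatorname{dist}(z,C)<\varrho\}$ lies in $\Omega$, and $f$ is Lipschitz on bounded subsets of $C\times C_\varrho$.

Given $R>0$, we measure accuracy by

$$\operatorname{gap}_R(x)=\sup\{-f(x,z):z\in C,\ \|z-x\|\le R\}.$$

If $R\ge\operatorname{diam}C$, then $\operatorname{gap}_R(x)\le\varepsilon$ means that $f(x,z)\ge-\varepsilon$ for all $z\in C$. It is therefore a measure of global optimality.

With $u$ and $D$ as above, choose $G>0$ so that

$$|f(x,z)-f(x',z')|\le G(\|x-x'\|+\|z-z'\|)$$

for all $x,x'\in C$ and $z,z'\in C_\varrho$ within distance $D+R+\varrho$ of $u$.

**Theorem 3.2.** *Assume (Q1) and (Q3), and let $u\in\mathrm{MP}(f)$. Then $\operatorname{gap}_R(y_n)\to0$ and*

$$\min_{2\le n\le N}\operatorname{gap}_R(y_n)\le K'G\,N^{-(1-a)/3}\qquad(N\ge2),$$

*where $K'$ depends only on $\|x_0-u\|$, $R$, $\varrho$ and the parameters of Step 0.*

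*Proof.* Let $z\in C$ with $\|z-y_n\|\le R$. Take $j$ as in (3.10) and put $\eta=K(1+R)\sigma_n^{1/3}$.

If $\eta<\varrho$, then $z'=z+\eta d_j\in C_\varrho$ and $\langle d_j,z'-y_j\rangle\ge0$. Thus $f(y_j,z')\ge0$, and $-f(y_n,z)\le2G\eta$. If $\eta\ge\varrho$, then $f(y_n,y_n)=0$ gives $-f(y_n,z)\le GR\le GR\eta/\varrho$. Hence

$$\operatorname{gap}_R(y_n)\le GK(1+R)\max\{2,R/\varrho\}\,\sigma_n^{1/3}\to0.\tag{3.14}$$

Define $n_1=2$ and $n_{i+1}=n_i^+$. Each index belongs to at most four of the intervals $[n_i-1,n_{i+2}]$, so $\sum_i\sigma_{n_i}\le4B$. If exactly $I$ of the $n_i$ are at most $N$, then

$$\frac65I\ge\sum_{j=2}^N\omega_j\ge\frac12\kappa\lambda_0N^{1-a}.$$

Some $n_i\le N$ therefore satisfies $\sigma_{n_i}\le10B/(\kappa\lambda_0N^{1-a})$. Substituting this into (3.14) completes the proof. □

Accuracy $\varepsilon$ thus costs $O(\varepsilon^{-3/(1-a)})$ normals and projections in any dimension. The exponent $3/(1-a)$ can be made arbitrarily close to $6$. We do not claim that it is optimal.

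**Theorem 3.3.** *Let $f$ be strongly pseudomonotone on $C$ and let $u\in\mathrm{EP}(f)$.*

*(i) Under (C1), $\{x_n\}$ and $\{y_n\}$ converge R-linearly to $u$.*

*(ii) Under (Q1) and (Q3), they converge strongly to $u$. The convergence is R-linear if, in addition, $d_n=d(y_n)$ for a map $d$ that is Lipschitz on a neighbourhood of $u$ in $C$.*

*Proof.* We have $f(y,u)\le-\gamma\|y-u\|^2$ on $C$, so $u\in\mathrm{MP}(f)$. We claim that, for some $\gamma'>0$,

$$h_n(u)\le-\gamma'\|y_n-u\|^2.\tag{3.15}$$

In (i), take $\gamma'=\gamma$. In (ii), we may assume $y_n\neq u$. The open ball with centre $u$ and radius $\rho_n=\min\{\varrho,\gamma\|y_n-u\|^2/G\}$ lies in $S(y_n)$. By (2.1), $h_n(u)\le-\rho_n$, so (3.15) holds with $\gamma'=\min\{\varrho/D^2,\gamma/G\}$.

From (3.5) and (3.15), $\sum\lambda_n\|y_n-u\|^2<\infty$. Since $\sum\lambda_n=\infty$ and $\|y_n-u\|$ converges by (3.13), we get $y_n\to u$. By (3.9), also $x_n\to u$.

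If $d$ is $L$-Lipschitz near $u$, it follows that $\Delta_n\le\frac L2(e_{n-1}^2+e_n^2)$ for large $n$. As in Lemma 3.1, the test then fails only finitely often. So in both cases where a rate is claimed, $\underline\lambda:=\inf\lambda_n>0$ and $\varepsilon_n=0$ for large $n$. For such $n$,

$$\Phi_{n+1}(u)+T_n\le\Phi_n(u),\qquad T_n:=b_n+2\underline\lambda\gamma'\|y_n-u\|^2.$$

Each of $q_n^2$, $e_n^2$, $r_{n-1}^2$ and $\|y_n-u\|^2$ is at most a fixed multiple of $T_n$. Moreover, $r_n\le e_n+r_{n-1}$ and

$$\|x_{n+1}-u\|\le r_n+e_n+\|y_n-u\|,\qquad\|s_{n+1}-u\|\le q_n+e_n+\|y_n-u\|.$$

Thus $\Phi_{n+1}(u)\le AT_n$ for some constant $A>0$, and so $\Phi_{n+1}(u)\le\frac A{A+1}\Phi_n(u)$. Both $\|x_n-u\|^2$ and $2\underline\lambda\gamma'\|y_n-u\|^2$ are at most $\Phi_n(u)$ for large $n$, which proves R-linear convergence. □

## 4. Application to non-transitive preferences

Conditions (Q1) and (Q2) involve only the sign of $f$. Theorem 3.1 therefore applies to choice problems without a utility function, as studied by Sonnenschein [14] and Shafer [12].

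Let $\mathcal H=\mathbb R^m$ and let $\succeq$ be a binary relation on $\Omega$ with strict part $\succ$. A *best element* of $C$ is a point $x^*\in C$ with $x^*\succeq y$ for all $y\in C$. We assume the following, but not transitivity.

**(B1)** The relation $\succeq$ is complete, and its graph is closed in $\Omega\times\Omega$.

**(B2)** For each $x\in C$, the set $\{z:z\succ x\}$ is convex. If it is nonempty, its closure contains $\{z\in C:z\succeq x\}$.

In this setting $-d_n$ is a supporting price at $y_n$: every point strictly preferred to $y_n$ costs more than $y_n$.

**Theorem 4.1.** *Assume (B1) and (B2), and suppose that $C$ has a best element. Then Algorithm 3.1, with $S(x)=\{z:z\succ x\}$, stops at a best element or converges to one.*

*Proof.* Put $f(x,y)=1$ if $x\succ y$, $f(x,y)=-1$ if $y\succ x$, and $f(x,y)=0$ otherwise. Then $f$ is monotone. By completeness, $f(x,y)\ge0$ if and only if $x\succeq y$, so $\mathrm{EP}(f)$ is the set of best elements. Closedness of the graph gives (Q2) and the openness of $S(x)$. The rest of (Q1) is (B2). Now apply Theorem 3.1(b). □

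## 5. Examples

We report no numerical experiments. The two examples below are exact.

**Example 5.1** (convexity cannot simply be dropped from (1.2)). Let $C$ be the closed unit disc in $\Omega=\mathbb R^2$, let $J$ be the rotation by $\pi/2$, and put

$$f(x,y)=\langle Jx,y-x\rangle^3.$$

Then $f(x,y)+f(y,x)=0$. Since $f(x,-Jx)=-\|x\|^6$, the only solution is $0$. The mixed second derivatives of $f$ are bounded on $C\times C$, so $f$ is of Lipschitz type there. For $x,y\in C$,

$$\lambda f(x,y)+\frac12\|y-x\|^2\ge\Big(\frac12-2\lambda\Big)\|y-x\|^2.$$

Hence the algorithm of [19], started from any $x_0=y_0=y_1\in C$ with $\lambda_1<\frac14$, stops at its starting point.

The bifunction is not strongly quasiconvex, since $f(x,\cdot)$ is constant along lines. It is not paramonotone, since $f(x,0)=f(0,x)=0$ for every $x$. It satisfies (U) and (Q3), so Theorems 3.1 and 3.2 apply.

Normals and prescribed square-summable stepsizes do not suffice without the anchor. Take the same $f$ on $C=\mathbb R^2$ and set $\kappa=0$. Then $d_n\perp y_n$, so $\langle d_n,x_n\rangle\le\|x_n-y_n\|=\delta\lambda_{n-1}$ for $n\ge1$. From $x_{n+1}=x_n-(1-\delta)\lambda_nd_n$ we obtain $\|x_1\|\ge\|x_0\|$ and

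$$\|x_{n+1}\|^2\ge\|x_n\|^2-\frac12\lambda_n\lambda_{n-1}.$$

If $\|x_0\|^2>\sum\lambda_n^2$, then $x_n$ stays away from the solution.

**Example 5.2** (mere quasiconvexity is not enough). Let $C=\Omega=\mathcal H$, fix a unit vector $w$, and put $\psi(t)=\min\{1,\max\{0,t\}\}$. For $\|u\|=1$ define

$$f_u(x,y)=-\psi(\|x-u\|)\,\psi(\langle w,y-x\rangle),\qquad f_\infty(x,y)=-\psi(\langle w,y-x\rangle).$$

Each $f_u$ is nonpositive, hence monotone. It is quasiconvex in $y$, Lipschitz with constant $2$, and has the unique solution $u$. Of the hypotheses of Theorem 3.2, only the closure clause in (Q1) fails.

Consider any deterministic method that queries the entire functions $f(v_i,\cdot)$ at adaptively chosen points $v_1,\dots,v_N$ and then outputs $v_{N+1}$. Let $\dim\mathcal H\ge N+2$. Run the method on $f_\infty$, and choose a unit vector $u$ orthogonal to $v_1,\dots,v_{N+1}$.

Then $\|v_i-u\|\ge1$, so $f_u(v_i,\cdot)=f_\infty(v_i,\cdot)$ for every $i$. The method therefore has the same output on $f_u$, and $\operatorname{gap}_1(v_{N+1})=1$. No deterministic dimension-free rate is possible in this class.

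Theorem 3.1 also fails for this class. In $\mathbb R^2$, with $u\perp w$ and $x_0=0$, every normal used by Algorithm 3.1 equals $-w$. The iterates remain on the line $\mathbb Rw$, which contains no solution.

## 6. Conclusions

One additional averaged sequence lets the golden ratio method solve pseudomonotone equilibrium problems with semistrictly quasiconvex bifunctions, under the continuity assumptions of Theorem 3.1. The method still solves one strongly convex program per iteration, and it retains the weak and R-linear convergence of [19] in the convex Lipschitz-type case. For Lipschitz bifunctions with a dual solution, semistrict quasiconvexity gives a dimension-free polynomial bound, whereas mere quasiconvexity admits no such bound for deterministic methods. We have not determined the best exponent in Theorem 3.2.
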